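# The Price of a Fixed Quantizer: Worst-Case Dimensions for Exact Sketching of Categorical Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Categorical subspace learning models a data matrix as a quantized low-rank matrix, with thresholds that are either fixed or learned. This paper quantifies what that choice can cost, measured by the worst-case sketch dimension needed to reproduce every label exactly. Take two quantizers with $J\ge3$ levels, and let $q$ be the least degree of a polynomial mapping each cell of the first into the corresponding closed cell of the second. Data of dimension $d$ under the first quantizer have dimension at most $\binom{d+q}{q}$ under the second. It is shown that some such data need at least $\binom{d+q-2}{q}$, once $d$ exceeds a constant depending on the two quantizers. Polynomial feature expansion is therefore optimal, leading constant included, and every non-affine mismatch has at least cubic cost. A second result gives explicit streams of $D$-dimensional data and polynomial length, for every fixed $k\ge2$ and infinitely many $D$. When $J\ge4$, their dimension is at most $k^4$ with learned thresholds, but $\Omega(D^{1-1/k})$ under any fixed quantizer. When $J\ge3$, the same gap separates the Logit model from the Probit model with learned thresholds. With one label fewer, each gap is at most one.

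**Index Terms.** Categorical data, sketching, quantization thresholds, rank lower bounds, ridge functions.

## I. Introduction

Ratings, survey answers, and other categorical records are often compressed by viewing them as quantized versions of vectors in a low-dimensional subspace. The dimension of that subspace governs the storage and the computation per datum. Shen, Mardani, and Giannakis [1] developed online algorithms for this task under Probit, Tobit, and Logit models. They also proposed learning the thresholds along with the subspace, and worked out the binary case. Their proposal raises three questions: (q1) how many dimensions does a given wrong quantizer cost; (q2) how many can be saved by learning the thresholds; and (q3) does a Probit model with learned thresholds compress as well as a Logit model?

Earlier work settles these questions for binary data, where moving the threshold changes the required rank by at most one [2, Prop. 5]. For $J$ levels, Theorem 2.1 of [3] states that any fixed quantizer needs at most $(J-1)d+1$ dimensions if the best one needs $d$. Section V shows that this fails already for $J=4$ and $d=3$.

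The closest lower bounds come from communication complexity. Entrywise polynomials are a standard way to transform low-rank matrices [4], and polynomial degree in turn bounds approximate rank from below [5]. Those bounds concern matrices with bounded entries and do not give the leading constant sought here. Sufficiently regular entrywise maps that keep the rank small are known to be polynomials [6], but a sketch need not arise from an entrywise map. The separations of sign-rank from discrepancy in [7], [8] imply a polynomial gap in (q2) for $J\ge5$, by placing the two signs in bounded, non-adjacent cells. Four levels offer no such pair of cells. For (q3), the sign-rank lower bound for intersections of two halfspaces in [9] gives Logit dimension $O(d)$ against Probit dimension $2^{\Omega(d)}$, on matrices of size $2^{\Theta(d^2)}$.

The present paper answers (q1)–(q3) for exact reproduction of worst-case data. The answer to (q1) is $(1+O(1/d))\,d^q/q!$, where $q$ is determined by a one-variable interpolation problem. The proof zooms into an arbitrary low-rank fit until it behaves like an entrywise map in each column. For (q2) and (q3), constant dimension is separated from $D^{1-1/k}$ at the smallest alphabets that allow any growing gap. The main difficulty in both parts is that the two outer cells are unbounded, so a fit may have arbitrarily large entries.

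Section II defines the dimensions under comparison. Section III treats (q1), and Section IV treats (q2) and (q3). Examples appear in Section V and open questions in Section VI. The lemmas are proved in the Appendix.

*Notation:* Matrices and vectors are set in boldface. The norm $\|\cdot\|$ is Euclidean for vectors and sequences, and spectral for matrices. The indicator of an event is $\mathcal I(\cdot)$, and scalar functions act on matrices entrywise.

## II. Preliminaries and Problem Statement

A stream of $T$ vectors, each with $D$ categorical entries, is stored in $\mathbf Y\in\{0,\dots,J-1\}^{D\times T}$.

### A. Probit dimensions

A quantizer is a list $\boldsymbol\eta$ of thresholds $\eta_1<\dots<\eta_{J-1}$, with $\eta_0:=-\infty$ and $\eta_J:=\infty$. It returns $\mathcal F_{\boldsymbol\eta}(x)=j$ when $x$ lies in the cell $(\eta_j,\eta_{j+1}]$. The dimensions required by the noise-free Probit model of [1], with fixed and with learned thresholds, are

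$$d_{\boldsymbol\eta}(\mathbf Y):=\min\{\operatorname{rank}\mathbf X:\ \mathcal F_{\boldsymbol\eta}(\mathbf X)=\mathbf Y\},\qquad d_{\rm learn}(\mathbf Y):=\min_{\boldsymbol\eta}d_{\boldsymbol\eta}(\mathbf Y).$$

If the data were generated with $\boldsymbol\eta$ but are sketched with $\boldsymbol\theta$, the worst-case dimension is

$$R(d):=\sup\{d_{\boldsymbol\theta}(\mathbf Y):\ d_{\boldsymbol\eta}(\mathbf Y)\le d\},$$

where $\mathbf Y$ ranges over matrices of all finite sizes.

### B. Logit dimension

The multibit Logit model gives label $j$ at position $(i,t)$ a probability proportional to $\exp(\boldsymbol\psi_t^\top\mathbf u_i^{(j)})$, where $\boldsymbol\psi_t,\mathbf u_i^{(j)}\in\mathbb R^d$. Let $d_{\rm logit}(\mathbf Y)$ be the least $d$ for which every $y_{i,t}$ can be made the unique most probable label. The convention $\mathbf u_i^{(0)}=\mathbf 0$ of [1] is enforced by subtraction, which does not change $d$.

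**Remark 1 (Likelihoods and misses):** Under the Gaussian noise of [1], a matrix of rank below $d_{\boldsymbol\theta}(\mathbf Y)$ gives some observed label probability at most $1/2$. At dimension $d_{\rm learn}$ or $d_{\rm logit}$, scaling the parameters drives the respective likelihood to one. The lower bounds below use complete data and bind batch and online methods alike. The upper bounds are proved entry by entry, so they also hold with missing entries.

### C. Small alphabets

The following elementary facts extend the shifting argument of [2].

**Proposition 1.** *For every $J$, one has $d_{\rm logit}\le d_{\rm learn}+1$. If $J\le3$, then $d_{\boldsymbol\theta}\le d_{\rm learn}+1$ for every $\boldsymbol\theta$. If $J=2$, then $d_{\rm learn}\le d_{\rm logit}$.*

*Proof:* Let $\mathbf Y=\mathcal F_{\boldsymbol\eta}(\mathbf X)$, and raise the thresholds slightly so that no entry equals one of them. The score $jx_{i,t}-\sum_{m=1}^j\eta_m$ is uniquely maximized at $j=y_{i,t}$, and it needs one extra constant feature. If $J\le3$, an increasing affine map carries $\boldsymbol\eta$ to $\boldsymbol\theta$, and applying it to $\mathbf X$ adds at most one to the rank. If $J=2$, threshold the Logit score difference at zero. ∎

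## III. The Price of a Given Quantizer

Fix quantizers $\boldsymbol\eta$ and $\boldsymbol\theta$ with $J\ge3$ levels. Call a polynomial $\varphi$ *admissible* on an open interval $I$ if

$$\varphi(x)\in[\theta_j,\theta_{j+1}]\quad\text{for all }x\in I\cap(\eta_j,\eta_{j+1}),\quad j=0,\dots,J-1.$$

Let $q$ be the least degree of a polynomial admissible on $\mathbb R$. Let $q_0$ be the least degree of one admissible on some open interval containing $[\eta_1,\eta_{J-1}]$. In both cases continuity forces $\varphi(\eta_j)=\theta_j$ at every threshold, so $1\le q_0\le q$.

**Proposition 2.** *The degree $q$ is finite, and the following hold.*

*(a) $R(d)\le\binom{d+q}{q}$ for every $d$.*

*(b) $R(d)\ge\binom{d+q_0-2}{q_0}$ for every $d\ge3$.*

*(c) $R(d)\ge\binom{d+q-2}{q}$ for every $d\ge d_0$, where $d_0$ depends only on $\boldsymbol\eta$ and $\boldsymbol\theta$.*

*In particular, $R(d)=(1+O(1/d))\,d^q/q!$ as $d\to\infty$ with the quantizers fixed.*

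**Remark 2 (Small mismatches):** One has $q=1$ exactly when $\boldsymbol\theta$ is an increasing affine image of $\boldsymbol\eta$. A polynomial admissible on $\mathbb R$ is nonconstant, bounded above near $-\infty$, and bounded below near $+\infty$. Its degree is thus odd. Every non-affine mismatch, however small, therefore gives $R(d)\ge\binom{d+1}{3}$ for large $d$.

The upper bound is the familiar polynomial feature expansion [4].

**Lemma 1.** *The degree $q$ is finite, and Proposition 2(a) holds.*

*Proof:* See the Appendix.

### A. Reduction to ridge polynomials

Let $d\ge3$, $n:=d-1$, and $r:=R(d)$. Evaluating affine functions at points of $\mathbb R^n$ gives a matrix of rank at most $d$. The definition of $r$ therefore implies the following.

**(H)** For any finite set of points $\mathbf w\in\mathbb R^n$ and any finite set of affine functions $\ell$, some matrix $K(\mathbf w,\ell)$ of rank at most $r$ satisfies $\mathcal F_{\boldsymbol\theta}(K(\mathbf w,\ell))=\mathcal F_{\boldsymbol\eta}(\ell(\mathbf w))$.

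An increasing affine change of $\boldsymbol\eta$ preserves (H), $q$, and $q_0$. Assume then that $\eta_1=-1$ and $\eta_{J-1}=1$.

Let $\mathcal V$ be the set of rational unit vectors in $\mathbb R^n$ with positive first coordinate. They are pairwise non-parallel and dense in a hemisphere. The next lemma is the main step. It shows that, within the bounded cells, each column of a fit may be taken to depend on the inner product alone. Its proof selects one good scale out of many, in the spirit of quantitative differentiation [10].

**Lemma 2.** *Under (H), there is an array $G:\mathbb Q^n\times\mathcal V\to[-\infty,\infty]$ with three properties.*

*(i) If $\mathbf u^\top\mathbf v\in(\eta_j,\eta_{j+1})$, then $G(\mathbf u,\mathbf v)\in[\theta_j,\theta_{j+1}]$.*

*(ii) There are functions $g_{\mathbf v}:\mathbb Q\cap(-1,1)\to\mathbb R$ such that $G(\mathbf u,\mathbf v)=g_{\mathbf v}(\mathbf u^\top\mathbf v)$ whenever $|\mathbf u^\top\mathbf v|<1$.*

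*(iii) Every finite submatrix of $G$ is an entrywise limit of real matrices of rank at most $r$.*

*Proof:* See the Appendix.

A classical differencing argument for ridge functions (cf. [11]) now applies.

**Lemma 3.** *The functions $\mathbf u\mapsto g_{\mathbf v}(\mathbf u^\top\mathbf v)$ on the rational open unit ball span a space of dimension at most $r$. For all but at most $r$ vectors $\mathbf v$, the function $g_{\mathbf v}$ is a polynomial of degree below $r$.*

*Proof:* See the Appendix.

### B. Proof of the lower bounds

Suppose that an integer $\kappa\ge1$ and a real number $B>1$ satisfy two conditions:

- **(c1)** No polynomial of degree below $\kappa$ is admissible on $(-B,B)$.
- **(c2)** There are $M:=\binom{n+\kappa}{\kappa}$ unit vectors in $\mathbb R^n$ whose pairwise inner products have magnitude below $1/B$.

We claim that $r\ge\binom{n+\kappa-1}{\kappa}$. Assume the contrary.

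**Step 1: High degrees are rare.** Fix $j$ with $\kappa\le j<r$, and consider the vectors $\mathbf v$ for which $g_{\mathbf v}$ is a polynomial of degree exactly $j$. By Lemma 3, the polynomials $g_{\mathbf v}(\mathbf u^\top\mathbf v)$ span at most $r$ dimensions. So do their top homogeneous parts, which are nonzero multiples of $(\mathbf u^\top\mathbf v)^j$.

Since $r<\binom{n+j-1}{j}$, the vectors of degree-$j$ monomials of these $\mathbf v$ lie in a hyperplane through the origin. Some nonzero form thus vanishes at all these $\mathbf v$, so they are nowhere dense in the sphere. Only finitely many $j$ occur. Hence the vectors for which $g_{\mathbf v}$ is a polynomial of degree below $\kappa$ are dense in the hemisphere.

**Step 2: Low degrees violate the labels.** By changing signs and perturbing, choose the vectors $\mathbf v_1,\dots,\mathbf v_M$ of (c2) from this dense set. Regard each $g_{\mathbf v_i}$ as a polynomial on $\mathbb R$.

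By (c1) and continuity, there is a rational $x_i\in(-B,B)$, interior to some cell $j$ of $\boldsymbol\eta$, with $g_{\mathbf v_i}(x_i)\notin[\theta_j,\theta_{j+1}]$. Put $\mathbf u_i:=x_i\mathbf v_i$ and

$$E_{i,m}:=G(\mathbf u_i,\mathbf v_m)-g_{\mathbf v_m}(\mathbf u_i^\top\mathbf v_m),\qquad 1\le i,m\le M. \tag{1}$$

If $i\ne m$, then $|\mathbf u_i^\top\mathbf v_m|<1$, and Lemma 2(ii) gives $E_{i,m}=0$. By Lemma 2(i), each $E_{i,i}$ is nonzero, though possibly infinite.

Replace $G$ in (1) by the approximants of Lemma 2(iii). The resulting matrix is eventually strictly diagonally dominant, so it has rank $M$. The subtracted term has rank at most $\binom{n+\kappa-1}{\kappa-1}$, because each of its columns is a polynomial of degree below $\kappa$ in $\mathbf u_i$. Therefore

$$M\le r+\binom{n+\kappa-1}{\kappa-1}<\binom{n+\kappa}{\kappa}=M.$$

This contradiction proves the claim.

**Step 3: Choosing $\kappa$ and $B$.** For part (b), take $\kappa=q_0$. Then (c1) holds for every $B>1$. Since $n\ge2$, there are $M$ pairwise non-parallel unit vectors, and they satisfy (c2) when $B$ is close to one.

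For part (c), take $\kappa=q$. The polynomials of degree below $q$ that are admissible on $(-B,B)$ form a compact set, since the conditions are closed and bound them uniformly on $(-1,1)$. These sets decrease with $B$ and have empty intersection. Hence (c1) holds for some $B$ independent of $d$.

Now draw $M$ independent uniform vectors from $\{\pm n^{-1/2}\}^n$. By Hoeffding's inequality, (c2) fails with probability at most $M^2e^{-n/(2B^2)}$. This is below one for large $n$, because $M=O(n^q)$. The proof of Proposition 2 is complete. ∎

## IV. The Gain from Learning the Quantizer

The compactness step in Lemma 2 gives no bound on the size of the hard data. This section constructs explicit streams whose required dimension is close to the trivial upper bound $D$.

### A. Construction

Fix $k\ge2$, and put $l:=k-1$ and $s:=kl$. For a prime $p>k$, let $D:=p^k$. Identify the field $\mathbb F_D$ additively with $\mathbb F_p^k$, and represent $\mathbb F_p$ by $\{0,\dots,p-1\}$. To the $i$-th field element $\alpha_i$ attach the point

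$$\mathbf z_i:=(\alpha_i,\alpha_i^2,\dots,\alpha_i^l)\in\{0,\dots,p-1\}^s.$$

By Newton's identities, a sum of $l$ such points determines its summands up to order. This is a classical construction of a Sidon-type set.

For $(\mathbf a,b)\in[0,1]^s\times\mathbb R$, let $x_i=x_i(\mathbf a,b):=\mathbf a^\top\mathbf z_i-b$, and define

$$y_i^{A}:=\begin{cases}3,&|x_i|\le1/6\\ 1,&\text{otherwise,}\end{cases}\qquad\quad y_i^{B}:=\begin{cases}2,&|x_i|\le1/6\\ 0,&|x_i-1|\le1/6\\ 1,&\text{otherwise.}\end{cases}$$

The columns of $\mathbf Y^A$ and $\mathbf Y^B$ are the distinct vectors so obtained. Each is determined by the position of $(\mathbf a,b)$ relative to $4D$ hyperplanes, so $T=O(D^{s+1})$.

**Proposition 3.** *For every $k\ge2$ and every prime $p>k$, the following hold.*

*(a) If $J\ge4$, then $d_{\rm learn}(\mathbf Y^A)\le k^4$, whereas $d_{\boldsymbol\theta}(\mathbf Y^A)\ge cD^{1-1/k}-1$ for every quantizer $\boldsymbol\theta$. Here $c>0$ depends only on $k$ and $\boldsymbol\theta$.*

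*(b) If $J\ge3$, then $d_{\rm logit}(\mathbf Y^B)\le k^4$, whereas $d_{\rm learn}(\mathbf Y^B)\ge cD^{1-1/k}-1$. Here $c>0$ depends only on $k$.*

By Proposition 1, neither alphabet size can be reduced.

For the upper bounds, choose one pair $(\mathbf a,b)$ per column. Let $\boldsymbol\psi_t$ list its monomials of degree at most two, of which there are $\binom{s+3}{2}\le k^4$. Every quadratic in $x_i$ is a linear function of $\boldsymbol\psi_t$ whose coefficients depend only on $i$.

In (a), use the analog values $-x_i^2$. Those labeled 3 lie in $[-1/36,0]$, and the finitely many labeled 1 lie strictly below $-1/36$. Place $\eta_1$ below all values, $\eta_2<\eta_3$ in the gap, and any further thresholds above zero.

In (b), choose $\rho\in(1/6,1/2)$ so that none of the finitely many numbers $|x_i|$ and $|x_i-1|$ lies in $(1/6,\rho]$. Give labels $0,1,2$ the scores $-(x_i-1)^2$, $-\rho^2$, $-x_i^2$, and give any other label the score $-1$. The observed label then has the unique largest score.

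### B. Controlling the unbounded cells

A fit may be arbitrarily large on the thin slabs $|x_i|\le1/6$ and $|x_i-1|\le1/6$. To control these entries, we use a reweighting result of Cohen et al. [12, Lemma 1].

**(W)** For any $\mathbf U\in\mathbb R^{D\times r}$ and $\alpha>0$, there is a diagonal $\mathbf W$ with diagonal entries in $[0,1]$, at most $r/\alpha$ of them different from one, such that the orthogonal projector onto the range of $\mathbf W\mathbf U$ has all diagonal entries at most $\alpha$.

For most slabs, no vector in such a subspace can concentrate on the slab. The proof follows the use of Sidon-type sets in noncommutative moment inequalities [13].

**Lemma 4.** *There is $c_1=c_1(k)>0$ with the following property. Let $r\le c_1D^{1-1/k}$, and let $\mathbf P$ be an orthogonal projector of rank at most $r$ with diagonal entries at most $2r/D$. Then there is a measurable set $\mathcal G\subset[0,1]^s\times\mathbb R$, of period one in $b$ and covering at least $5/6$ of $[0,1]^{s+1}$, such that*

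$$\|\mathbf f\|^2\le6\sum_{i:\ \operatorname{dist}(x_i,\mathbb Z)>1/6}f_i^2$$

*for all $(\mathbf a,b)\in\mathcal G$ and all $\mathbf f$ in the range of $\mathbf P$.*

*Proof:* See the Appendix.

The second tool is a test function built from finite differences, a device from geometric discrepancy [14]. It is analyzed by Fourier methods, as in [7].

**Lemma 5.** *For every $\gamma>0$, there are integers $\tau_0=0<\tau_1=1<\tau_2<\dots<\tau_s$, reals $\beta_0,\dots,\beta_s$, and a constant $C$, all depending only on $s$ and $\gamma$, such that $\beta_0=1$, $\beta_1<0$, $\sum_{j\ge2}|\beta_j|\le\gamma/2$, and the function*

$$h(x):=\sum_{j=0}^s\beta_j\,\mathcal I(|x-\tau_j|\le1/6)$$

*satisfies*

$$\int_{[0,1]^s}\int_{\mathbb R}\Big(\sum_ie_i\,h(x_i)\Big)^2db\,d\mathbf a\le C\|\mathbf e\|^2\qquad\text{for all }\mathbf e\in\mathbb R^D.$$

*Proof:* See the Appendix.

### C. Proof of the lower bounds

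Let $\mathbf X$ fit $\mathbf Y^A$ or $\mathbf Y^B$ under a quantizer $\boldsymbol\theta$. Normalize it as follows.

- In (a), put $\mathbf K:=(\mathbf X-\theta_2)/(\theta_2-\theta_1)$ and $\gamma:=(\theta_3-\theta_2)/(\theta_2-\theta_1)$.
- In (b), put $\mathbf K:=(\mathbf X-\theta_1)/(\theta_2-\theta_1)$ and $\gamma:=1$. This $\gamma$ does not depend on $\boldsymbol\theta$.

Assign to each $(\mathbf a,b)$ the column of $\mathbf K$ that fits its label vector, and call its entries $K_i(\mathbf a,b)$. In both cases,

$$K_i\ge\gamma\ \text{ if }|x_i|\le\tfrac16,\qquad K_i\le0\ \text{ if }|x_i-1|\le\tfrac16,\qquad |K_i|\le1\ \text{ otherwise.} \tag{2}$$

Let $r:=\operatorname{rank}\mathbf K\le\operatorname{rank}\mathbf X+1$. It suffices to prove $r\ge cD^{1-1/k}$ with $c=c(k,\gamma)$, so we may assume $r\le c_1D^{1-1/k}$.

Apply (W) with $\alpha=2r/D$ to a basis of the column space of $\mathbf K$. This yields weights $w_i\in[0,1]$, at least $D/2$ of which equal one, and a projector $\mathbf P$. Take $\mathcal G$ from Lemma 4.

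The vector $\mathbf f(\mathbf a,b)$ with entries $w_iK_i(\mathbf a,b)$ lies in the range of $\mathbf P$. Lemma 4 and (2) give $\|\mathbf f\|^2\le6D$ on $\mathcal G$. Let $\mathbf h(\mathbf a,b)$ have entries $h(x_i)$, and define

$$S:=\iint_{\mathcal G}\mathbf h^\top\mathbf f\ db\,d\mathbf a.$$

The $\tau_j$ are integers and $\mathcal G$ has period one in $b$. Shifting $b$ in each term therefore gives

$$S=\sum_iw_i\iint_{\mathcal G}\mathcal I(|x_i|\le1/6)\sum_j\beta_jK_i(\mathbf a,b-\tau_j)\ db\,d\mathbf a.$$

Since $x_i(\mathbf a,b-\tau_j)=x_i+\tau_j$, relation (2) shows that the inner sum is at least $\gamma/2$ when $|x_i|\le1/6$. The set $\{|x_i|\le1/6\}$ has measure $1/3$, and reducing $b$ modulo one is injective on it. Its intersection with $\mathcal G$ thus has measure at least $1/6$. Consequently,

$$S\ge\frac D2\cdot\frac16\cdot\frac\gamma2=\frac{\gamma D}{24}. \tag{3}$$

For an upper bound, note that $\mathbf h^\top\mathbf f\le\sqrt{6D}\,\|\mathbf P\mathbf h\|$ on $\mathcal G$. Applying Lemma 5 to an orthonormal basis of the range of $\mathbf P$ gives $\iint\|\mathbf P\mathbf h\|^2\le Cr$. Also, $\mathbf h$ vanishes unless $-\tau_s-1\le b\le sp+1$. By the Cauchy–Schwarz inequality,

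$$S\le\sqrt{6D\,(sp+\tau_s+2)\,Cr}. \tag{4}$$

Comparing (3) and (4) gives $r\ge cD/p=cD^{1-1/k}$, which proves Proposition 3. ∎

## V. Worked Examples

### A. Five-star ratings

Let $\boldsymbol\eta=(-3,-1,1,3)$ and $\boldsymbol\theta=(-3-\epsilon,-1,1,3+\epsilon)$, with $0<\epsilon<24$. The cubic $x+\epsilon(x^3-x)/24$ is increasing and matches all four thresholds, and no polynomial of lower degree matches them. Hence $q=q_0=3$, and

$$\binom{d+1}{3}\le R(d)\le\binom{d+3}{3}\qquad\text{for all }d\ge3.$$

At $d=8$, the dimension used for the five-level MovieLens data in [1], the worst case lies between 84 and 165, however small $\epsilon>0$ is. At $\epsilon=0$, eight dimensions suffice.

### B. Four levels in dimension three

Let $\boldsymbol\eta=(-1,1-\epsilon,1)$ and $\boldsymbol\theta=(-1,0,1)$, with $0<\epsilon<1$. A polynomial admissible on a neighborhood of $[-1,1]$ has magnitude at most one on $[-1,1]$, and it rises by one over an interval of length $\epsilon$. Markov's inequality $\max|\varphi'|\le(\deg\varphi)^2\max|\varphi|$ on $[-1,1]$ gives $q_0\ge\epsilon^{-1/2}$.

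Proposition 2(b) now yields $R(3)\ge\epsilon^{-1/2}+1$. Data with $d_{\rm learn}\le3$ can therefore have arbitrarily large dimension under the uniform four-level quantizer. The bound stated in [3, Theorem 2.1] would cap this dimension at 10.

## VI. Conclusions and Future Directions

For exact reproduction of labels, learning the thresholds saves at most one dimension with two or three levels. With four levels, it can reduce $\Omega(D^{1-1/k})$ dimensions to a constant. Learned thresholds can in turn fall equally far behind the Logit model on three labels. For a given pair of quantizers, the worst-case price is asymptotic to $d^q/q!$.

Three questions remain open. The first is whether Proposition 2(c) holds for all $d\ge3$ when $q_0<q$. The second is the best exponent of $D$ in Proposition 3 at a given small dimension $d$; the construction here gives $1-O(d^{-1/4})$. The third is how the bounds change when a constant fraction of labels may be misfit, a case the present proofs do not cover.

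## Appendix

**Proof of Lemma 1:** Consider the vectors $\big(\int_{\eta_j}^{\eta_{j+1}}\sigma\big)_{j=1}^{J-2}$, where $\sigma$ ranges over the polynomials that are nonnegative on $\mathbb R$. They form a convex cone. Its closure contains every coordinate vector, as one sees by squaring polynomial approximations to a continuous bump supported in one cell.

A convex set in finite dimensions contains the interior of its closure. The cone therefore contains the positive vector $(\theta_{j+1}-\theta_j)_{j=1}^{J-2}$. For the corresponding $\sigma$, the polynomial $\theta_1+\int_{\eta_1}^x\sigma$ is admissible on $\mathbb R$, so $q<\infty$.

Now let $\varphi$ be admissible on $\mathbb R$ with degree $q$, and let $y_{i,t}=\mathcal F_{\boldsymbol\eta}(\mathbf u_i^\top\boldsymbol\psi_t)$ with $\mathbf u_i\in\mathbb R^d$. For small $\epsilon>0$, each $\mathbf u_i^\top\boldsymbol\psi_t-\epsilon$ lies in the interior of its original cell. For all but finitely many such $\epsilon$, no value $\varphi(\mathbf u_i^\top\boldsymbol\psi_t-\epsilon)$ is a threshold of $\boldsymbol\theta$. These values then fit $\mathbf Y$ under $\boldsymbol\theta$. Each column is a polynomial of degree at most $q$ in $\mathbf u_i$, so the rank is at most $\binom{d+q}{q}$. ∎

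**Proof of Lemma 2:** Let $A:=\max_{1\le j<J}|\theta_j|$. Fix finite sets $\mathcal U\subset\mathbb Q^n$ and $\mathcal V'\subset\mathcal V$, and let $\epsilon>0$. We first find a real matrix $G$ on $\mathcal U\times\mathcal V'$, of rank at most $r$, that satisfies (i) and

$$|G(\mathbf u,\mathbf v)|\le A,\quad |G(\mathbf u',\mathbf v)-G(\mathbf u,\mathbf v)|\le\epsilon\qquad\text{whenever }\mathbf u^\top\mathbf v=\mathbf u'^\top\mathbf v\in(-1,1). \tag{5}$$

*Copies at many scales.* Multiply $\mathcal U$ by a common denominator and divide $\mathcal V'$ by it, so that $\mathcal U\subset\mathbb Z^n$. Let $\mathcal E$ be the set of nonzero differences of points of $\mathcal U$. Choose an integer $\Lambda\ge2$ so large that perturbing any $\mathbf u^\top\mathbf v$ by at most $\Lambda^{-1}\sum_{\mathbf e\in\mathcal E}|\mathbf e^\top\mathbf v|$ has two properties. A value in $(-1,1)$ stays in $(-1,1)$, and a value interior to a cell stays in that cell.

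For $m=1,\dots,N$, let $\boldsymbol\zeta_m:=\sum_{\mathbf e\in\mathcal E}\nu_{\mathbf e}\mathbf e$, where the $\nu_{\mathbf e}$ are independent and uniform on $\{0,\dots,\Lambda^{m-1}-1\}$. Let the integer $L$ bound the magnitudes of all coordinates of all possible vectors $\Lambda^m\mathbf u+\boldsymbol\zeta_m$. Put

$$Q:=\mathbb Z^n\cap[-L,L]^n,\qquad Q':=\mathbb Z^n\cap[-2L,2L]^n,\qquad \ell_{\mathbf z,m,\mathbf v}(\mathbf w):=\Lambda^{-m}(\mathbf w-\mathbf z)^\top\mathbf v.$$

Apply (H) to the points of $Q'$ and the functions $\ell_{\mathbf z,m,\mathbf v}$ with $\mathbf z\in Q$, $m\le N$, and $\mathbf v\in\mathcal V'$. Equal functions share one column of the resulting matrix $K$. Define

$$G_{\mathbf z,m}(\mathbf u,\mathbf v):=\mathbb E\,K(\mathbf z+\Lambda^m\mathbf u+\boldsymbol\zeta_m,\ \ell_{\mathbf z,m,\mathbf v}).$$

This matrix averages rows and selects columns of $K$, so its rank is at most $r$. At the averaged rows, the affine function equals $\mathbf u^\top\mathbf v+\Lambda^{-m}\boldsymbol\zeta_m^\top\mathbf v$. The choice of $\Lambda$ and the convexity of the cells give (i) and the first bound in (5).

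*Most copies are nearly constant on level sets.* Fix $\mathbf u\ne\mathbf u'$ and $\mathbf v$ as in (5), and put $\mathbf e:=\mathbf u'-\mathbf u$ and

$$\Delta_{\mathbf z,m}:=G_{\mathbf z,m}(\mathbf u',\mathbf v)-G_{\mathbf z,m}(\mathbf u,\mathbf v).$$

Define an operator on functions on $\mathbb Z^n$ by

$$(\mathsf T_mf)(\mathbf w):=\Lambda^{1-m}\sum_{\nu=0}^{\Lambda^{m-1}-1}\big[f(\mathbf w+(\Lambda^m+\nu)\mathbf e)-f(\mathbf w+\nu\mathbf e)\big].$$

It acts separately on each line $\mathbf w+\mathbb Z\mathbf e$. At frequency $\omega\in[-\pi,\pi]$, its multiplier has magnitude at most $\min\{\Lambda^m|\omega|,\ 2\pi\Lambda^{1-m}/|\omega|\}$. Summing two geometric series and using Plancherel's identity gives, on each line,

$$\sum_{m\ge1}\|\mathsf T_mf\|^2\le C_\Lambda\|f\|^2. \tag{6}$$

For each $m$, condition on all coefficients of $\boldsymbol\zeta_m$ other than $\nu_{\mathbf e}$, and put $\mathbf o_m:=\Lambda^m\mathbf u+\boldsymbol\zeta_m-\nu_{\mathbf e}\mathbf e$. Let

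$$f_m(\mathbf w):=K(\mathbf w,\ \ell_{\mathbf w-\mathbf o_m,m,\mathbf v})$$

when this row and column are present in $K$, and let $f_m(\mathbf w):=0$ otherwise. The affine function here takes the value $\Lambda^{-m}\mathbf o_m^\top\mathbf v\in(-1,1)$ at $\mathbf w$, so $|f_m|\le A$.

Because $\mathbf e^\top\mathbf v=0$, the column used in $f_m$ is the same along each line. It follows that $\Delta_{\mathbf z,m}$ is the average of $(\mathsf T_mf_m)(\mathbf z+\mathbf o_m)$ over the conditioned coefficients. By Jensen's inequality, these coefficients can be fixed for each $m$ so that

$$\sum_{\mathbf z\in Q}\Delta_{\mathbf z,m}^2\le\|\mathsf T_mf_m\|^2.$$

On a given line $\lambda$, every $f_m$ is either zero or a column of $K$ restricted to $\lambda\cap Q'$ and extended by zero. All $N$ of these functions thus lie in one space of dimension at most $r$. Let $\{\chi_i\}$ be an orthonormal basis of that space. The Cauchy–Schwarz inequality and (6) give

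$$\sum_m\|\mathsf T_mf_m\|_\lambda^2\le\sum_m\|f_m\|_\lambda^2\sum_i\|\mathsf T_m\chi_i\|_\lambda^2\le A^2\,|\lambda\cap Q'|\,rC_\Lambda.$$

Summing over the lines and using $|Q'|\le2^n|Q|$ yields

$$\frac1{N|Q|}\sum_{m=1}^N\sum_{\mathbf z\in Q}\Delta_{\mathbf z,m}^2\le\frac{2^nA^2rC_\Lambda}{N}.$$

Neither $\Lambda$ nor the number of triples $(\mathbf u,\mathbf u',\mathbf v)$ depends on $N$. For large $N$, some $G_{\mathbf z,m}$ therefore satisfies (5) for all triples at once.

*Passage to the limit.* Exhaust the countable set $\mathbb Q^n\times\mathcal V$ by finite products, and let $\epsilon\to0$. A diagonal subsequence converges at every entry in $[-\infty,\infty]$. Its limit satisfies (i)–(iii). ∎

**Proof of Lemma 3:** On rows with $\|\mathbf u\|<1$, all entries of $G$ are finite. Every finite submatrix there has rank at most $r$ by Lemma 2(iii), which proves the first claim.

Take any $r+1$ distinct vectors $\mathbf v_0,\dots,\mathbf v_r\in\mathcal V$. There is a nontrivial relation $\sum_ic_i\,g_{\mathbf v_i}(\mathbf u^\top\mathbf v_i)=0$ on the rational open unit ball; say $c_0\ne0$. For $i\ge1$, choose a rational $\mathbf e_i$ with $\mathbf e_i^\top\mathbf v_i=0$ and $\mathbf e_i^\top\mathbf v_0=1$.

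Take successive differences of the relation along $\delta\mathbf e_1,\dots,\delta\mathbf e_r$, starting at $\mathbf u=x\mathbf v_0$. Every term with $i\ge1$ disappears. Given $\tau<1$, the $r$-th difference of $g_{\mathbf v_0}$ with step $\delta$ thus vanishes at all rational $|x|\le\tau$, for every sufficiently small rational $\delta$.

Hence $g_{\mathbf v_0}$ agrees with a polynomial of degree below $r$ on $[-\tau,\tau]\cap N^{-1}\mathbb Z$, for each large $N$. Passing to common multiples shows that this polynomial depends on neither $N$ nor $\tau$. So among any $r+1$ of the functions $g_{\mathbf v}$, at least one is a polynomial of degree below $r$. ∎

**Proof of Lemma 4:** Let $\mathbf p_i$ be the $i$-th column of $\mathbf P$. Then $\sum_i\mathbf p_i\mathbf p_i^\top=\mathbf P$ and $\|\mathbf p_i\|^2\le2r/D$. Define

$$\mathbf C(\mathbf a,b):=\sum_i\cos(2\pi x_i)\,\mathbf p_i\mathbf p_i^\top,\qquad\mathcal G:=\{(\mathbf a,b):\ \|\mathbf C\|\le1/4\}.$$

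Let $(\mathbf a,b)$ be uniform on $[0,1]^{s+1}$, and expand $\operatorname{tr}\mathbf C^{2l}$ into products of $2l$ factors $e^{\pm2\pi\mathrm ix_i}$. Averaging over $b$ keeps only products with $l$ factors of each sign. Averaging over $\mathbf a$ then keeps those whose two sums of points $\mathbf z_i$ agree, which means that the two multisets of indices agree. Exactly the same products survive for independent uniform phases. The moment $\mathbb E\operatorname{tr}\mathbf C^{2l}$ may therefore be computed as if the cosines were independent and symmetric.

For symmetric matrices $\mathbf A_i$, independent uniform signs $\varepsilon_i$, and an integer $l\ge1$, the matrix Khintchine inequality [15] gives

$$\mathbb E\operatorname{tr}\Big(\sum_i\varepsilon_i\mathbf A_i\Big)^{2l}\le(2l)^l\operatorname{tr}\Big(\sum_i\mathbf A_i^2\Big)^l.$$

Apply it conditionally on the magnitudes of the cosines. Then $\sum_i\mathbf A_i^2\preceq(2r/D)\mathbf P$, and Markov's inequality yields

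$$\Pr(\|\mathbf C\|>1/4)\le16^l(2l)^l\,r\,(2r/D)^l=(64l)^l\,r^k/D^{k-1}.$$

This is at most $1/6$ for a suitable $c_1(k)$.

Finally, let $(\mathbf a,b)\in\mathcal G$ and $\mathbf f=\mathbf P\mathbf f$. Let $\Sigma$ be the sum of $f_i^2$ over the indices with $\operatorname{dist}(x_i,\mathbb Z)>1/6$. At every other index, $\cos(2\pi x_i)\ge1/2$. Thus

$$\tfrac14\|\mathbf f\|^2\ge\mathbf f^\top\mathbf C\mathbf f=\sum_i\cos(2\pi x_i)f_i^2\ge\tfrac12(\|\mathbf f\|^2-\Sigma)-\Sigma,$$

which rearranges to $\|\mathbf f\|^2\le6\Sigma$. ∎

**Proof of Lemma 5:** For an integer $L\ge2$, put $\tau_j:=(j-1)L$ for $2\le j\le s$, and define

$$\beta_j:=\frac{\prod_{m\ne0}(\tau_0-\tau_m)}{\prod_{m\ne j}(\tau_j-\tau_m)}.$$

Then $\beta_0=1$ and $\beta_1=-\prod_{m\ge2}\tau_m/(\tau_m-1)<0$, while $\beta_j=O(1/L)$ for $j\ge2$. Fix $L$ so large that $\sum_{j\ge2}|\beta_j|\le\gamma/2$.

The $\beta_j$ are proportional to the weights of a divided difference of order $s$. Hence $\sum_j\beta_j\tau_j^m=0$ for $0\le m<s$, and the Fourier transform satisfies $\hat h(\xi)=O(|\xi|^s)$ near zero.

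Let $F(\mathbf a):=\sum_ie_i\exp(2\pi\mathrm i\,\mathbf a^\top\mathbf z_i)$. The $\mathbf z_i$ are distinct integer vectors, so $|F|^2$ integrates to $\|\mathbf e\|^2$ over every axis-parallel unit cube. Covering a cube of side $|\xi|$ by $\lceil|\xi|\rceil^s$ unit cubes gives

$$\int_{[0,1]^s}|F(\xi\mathbf a)|^2d\mathbf a\le(1+1/|\xi|)^s\|\mathbf e\|^2.$$

By Plancherel's identity in $b$, the integral in the lemma equals

$$\int_{\mathbb R}|\hat h(\xi)|^2\int_{[0,1]^s}|F(\xi\mathbf a)|^2d\mathbf a\,d\xi\ \le\ \|\mathbf e\|^2\int_{\mathbb R}|\hat h(\xi)|^2(1+1/|\xi|)^s\,d\xi.$$

The last integral is finite because $h\in L^2(\mathbb R)$ and $\hat h(\xi)=O(|\xi|^s)$. It depends only on $s$ and $\gamma$. ∎
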